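\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prob}{\operatorname{\mathbf{Pr}}}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\reg}{reg}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Equilibria from Private Samples in First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes Nash equilibrium presumes that bidders share a prior. Work on learning equilibria replaces the prior with samples, but computes everyone's strategy from the same samples. We ask whether bidders who each hold their own samples, and have neither communication nor shared randomness, can play an approximate equilibrium. They can in the single item first price auction with $n$ risk-neutral bidders whose private values are drawn independently from arbitrary, possibly different, distributions on $[0,1]$. We give a polynomial time bidding rule that uses $O(\eps^{-2}\log^9(n/\eps))$ samples per bidder. For every prior, the bidders' gains from deviating, in expectation over values and samples, sum to at most $\eps$, even if the deviators are told the prior. The bound is tight up to polylog factors, already for two bidders with random tie-breaking, and on a family of priors for which $\tilde O(1/\eps)$ shared samples would suffice. With $\tilde O(\eps^{-6})$ private samples each, the bidders can compute mixed strategies that with high probability form an $\eps$-Bayes Nash equilibrium for every type. In contrast, in a simple mechanism with two items, no finite number of private samples suffices.
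\end{abstract}

\section{Introduction}

A bidder in a non-truthful auction must predict how her opponents will bid. The classical theory lets her do so by assuming a common prior over the values \citep{Harsanyi67}. This assumption has two roles. It informs each bidder about the market, and it lets all bidders solve the same game and arrive at the same solution. The second role rests on common knowledge, on which \citet{Wilson87} urged the theory to rely less.

\citet{FL20} showed that data can take over the first role. In a first price auction with $n$ bidders, $\tilde O(n/\eps^2)$ samples from the prior determine the utilities of all monotone strategies up to an error of $\eps$.\footnote{The $\tilde O(\cdot)$ notation hides factors polylogarithmic in $n$ and $1/\eps$.} A monotone equilibrium of the empirical auction is therefore an approximate equilibrium of the true one. The second role, however, passes to the data set. Either one party holds the samples and recommends a strategy to everyone, or all bidders hold the same samples.

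Competing bidders usually do their own market research. Each can compute an approximate equilibrium from her own samples, but she plays only her own part of it, and parts of different equilibria need not fit together. It is not clear that more data helps. If equilibria cannot be chosen continuously in the prior, then at some prior the bidders' estimates fall on opposite sides of a jump, however accurate they are. So we ask: \emph{is there a rule that turns a bidder's value and private samples into a bid, such that following the rule is an approximate equilibrium whatever the prior is? If so, how many samples does it need?}

We answer both questions for the first price auction with independent private values in $[0,1]$. Our main result is a polynomial time rule with $\tilde O(1/\eps^2)$ samples per bidder, under which the expected gains from deviating, \emph{summed over all bidders}, are at most $\eps$ (Theorem~\ref{thm:upper}). The value distributions need not be identical, regular or continuous. The number of samples is optimal up to polylogarithmic factors (Theorem~\ref{thm:lower}).

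\paragraph{Private Samples.}
A bidder sees neither her opponents' values nor their samples, so her utility is averaged over both. Her gain from deviating is further averaged over her own value and samples. The guarantee holds for each prior separately, against a deviator who knows that prior. Hence it holds under any belief a bidder may have about the prior, and the bidders' beliefs need not agree.

One may also ask for a guarantee conditional on the samples and for every type, as \citet{FL20} do. We obtain it with $\tilde O(1/\eps^6)$ private samples (Corollary~\ref{cor:interim}). Both bounds are polylogarithmic in $n$. This is consistent with the $\Omega(n/\eps^2)$ lower bound of \citeauthor{FL20}, which concerns the utilities of all monotone strategies.

\paragraph{Our Techniques.}
Suppose strategies are monotone, and weight the types of bidder $l$ by the measure $\dd F_l/F_l$. Ignoring ties, the logarithm of a type's utility is the logarithm of her margin, minus the total weight of the opposing types that outbid her. In the weighted sum of these payoffs, each pair of opposing types is counted once, whichever of the two bids higher. The interaction is therefore constant-sum. In such games, an average of equilibria is again an equilibrium \citep{CD11,CCDP16}. This suggests that bidders need not agree on an equilibrium at all, since each faces only the average of what the others compute.

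Three steps turn this observation into a rule. First, the equilibria being averaged belong to different empirical games. We bound the resulting error by a covariance with a single fixed profile of deviations, which avoids uniform convergence and its factor of $n$. Second, the weights are large and noisy at low quantiles. We smooth the payoffs there, so that the noise has only a second order effect. Third, private samples average the distribution functions of the bids, whereas the constant-sum structure requires averaging their logarithms. An insertion procedure reconciles the two. A bidder overwrites one of her samples by her true value, carries the displaced sample to a second batch, and so on. She solves each batch and submits the highest bid assigned to an inserted value. These bids form a Poisson process, up to a negligible truncation, and the logarithms average as required.

\paragraph{Lower Bound.}
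Since opponents see only averages, the usual argument that a probability takes $1/\eps^2$ samples to estimate does not give a lower bound here. We use a two-bidder auction in which an event of probability $\tilde O(\eps)$ moves a bidder's equilibrium utility by $\Omega(1/\log^2(1/\eps))$. We then show that any good rule yields an estimator of that utility with error $\tilde O(\sqrt\eps)$. On the same family of priors, $\tilde O(1/\eps)$ shared samples suffice.

\paragraph{Mechanisms with Two Items.}
The positive result depends on the auction format. We give a mechanism with two buyers, two items and two actions per buyer in which no rule achieves error $1/100$, with any finite number of private samples (Theorem~\ref{thm:two-items}).

\paragraph{Additional Related Works.}
The closest works are \citet{FL20} and its sequel \citep{FL25}, in which a mediator learns correlated equilibria from $\tilde O(n/\eps^2)$ samples. \citet{Liang19} studies players who draw different inferences from a common data set. \citet{SC20} study players who best respond to estimates formed from samples of other players' actions. Replicable algorithms \citep{ILPS22} return the same output on independent data sets, but use shared randomness.

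For known priors and a finite set of bids, \citet{CP23} give an approximation scheme for equilibria of the first price auction under uniform tie-breaking, and \citet{FGHLP21} prove hardness for subjective priors. Another line of work seeks equilibrium through learning dynamics \citep[e.g.,][]{BDBAPS26}; in our model the auction is played once. \citet{BLOPW23} show that the first price auction is not a monotone game in the bidding functions. The structure we use appears only after the change of payoffs and weights described above.

Several of our tools are borrowed. Hiding a true type among sampled ones is the replica technique of \citet{HKM11}. The weights we give to samples are those of the Nelson--Aalen estimator \citep{Aalen78}, and the Poisson structure of record values is classical \citep{Resnick87}. The two-item example is in the spirit of global games \citep{CvD93}.

\section{Preliminaries on Auctions}

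\paragraph{Auctions.}
There are $n\ge2$ risk-neutral bidders and one item. Bidder $j$ has a private value $v_j\in[0,1]$, drawn independently from $F_j$. We call $\bF=\prod_jF_j$ the \emph{prior}, and also write $F_j$ for the distribution function. Bids are nonnegative real numbers. In the \emph{first price auction}, a highest bidder wins and pays her bid. Our upper bounds hold for every tie-breaking rule. The lower bound is for \emph{random-allocation}, which chooses uniformly among the highest bidders.

\paragraph{Strategies and Equilibrium.}
A mixed strategy maps each value to a distribution over bids. Given the opponents' strategies, let $u_j(v,b)$ be the expected utility of bidder $j$ with value $v$ and bid $b$. The \emph{regret} of the pair $(v,b)$ is
\[
\reg_j(v,b)=\sup_{b'\ge0}u_j(v,b')-u_j(v,b).
\]
A strategy profile is an \emph{$\eps$-Bayes Nash equilibrium} ($\eps$-BNE) if every bidder has expected regret at most $\eps$ at every value in $[0,1]$.

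\begin{defn}
A \emph{bidding rule with $m$ private samples} specifies, for each bidder, a randomized map from her value and $m$ value profiles to a bid. The maps do not depend on the prior. Under prior $\bF$, each bidder receives $m$ samples from $\bF$, and all values, samples and coins are independent. Averaging over a bidder's samples and coins gives her a mixed strategy. The \emph{total regret} of the rule on $\bF$ is $\sum_j\E[\reg_j(v_j,b_j)]$ under these strategies.
\end{defn}

\paragraph{Concentration.}
Besides the Chernoff, Hoeffding and Bernstein bounds, we use two inequalities. The DKW inequality \citep{Massart90} says that the empirical distribution function of $N$ samples is uniformly within $t$ of the true one, except with probability $2e^{-2Nt^2}$. The inequality of \citet{Freedman75} says that a martingale with increments bounded by $c$ and total conditional variance at most $V$ ends within $t$ of its mean, except with probability $2\exp(-t^2/(2V+2ct))$.

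\section{Sample Complexity of Equilibrium Play}
\label{sec:main}

\subsection{Upper Bound on Sample Complexity}

\begin{thm}\label{thm:upper}
For any $n\ge2$ and $\eps\in(0,\frac12)$, there is a bidding rule for the first price auction with
\[
m=O\left(\frac1{\eps^2}\log^9\frac n\eps\right)
\]
private samples whose total regret is at most $\eps$ on every product prior on $[0,1]^n$. The rule runs in time polynomial in $n$ and $1/\eps$, and never bids above the value.
\end{thm}

Let $N$ be a multiple of $4$, and set
\[
L=\lceil\ln(nN)\rceil,\quad h=\frac1{nN},\quad T=32L,\quad B=n+2T,\quad
\gamma=\frac1{L\sqrt N},\quad W=\left\lceil\frac{\ln(B/h)}\gamma\right\rceil .
\]
Note that $W=\Theta(L^2\sqrt N)$. We assume $N\ge C_0L^8$ for a large absolute constant $C_0$, on which implied constants do not depend. We construct a rule with $12LN$ samples and total regret $O(L^4/\sqrt N)$. The theorem follows by taking $N=\Theta(\eps^{-2}\log^8(n/\eps))$.

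Call an event \emph{negligible} if it has probability at most $e^{-10L}$. The sums of costs and masses considered below never exceed $e^{5L}$ in absolute value, so negligible events can be ignored in their expectations.

\subsubsection{The Batch Game and the Bidding Rule}

Let $q(v)=\lfloor v/h\rfloor$. A bidder first replaces her value, and every value in her samples, by an independent uniform point of $[q(v)h,(q(v)+1)h)$. This does not change $q(v)$. From now on values are the perturbed ones, so each $F_j$ is continuous. When we compute utilities, we use only that the true value lies in the same interval. Let $F_j^{-1}(u)=\inf\{x:F_j(x)\ge u\}$ for $u>0$, and $F_j^{-1}(u)=0$ for $u\le0$.

Bids are grouped into \emph{cells} $k=0,1,\dots,nN$. Cell $0$ is the bid $0$, and cell $k\ge1$ is the interval $((k-1)h,kh)$. Let $C(v)=\sum_j(1-F_j(v))$ be the expected number of values above $v$. The \emph{slope vector} $A(v)$ has coordinates $s=1,\dots,nN$, given by
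\[
A_s(v)=\begin{cases}
1+C(v)&\text{if } s=1\le q(v),\\[2pt]
\ln\dfrac{q(v)-s+2}{q(v)-s+1}&\text{if } 2\le s\le q(v),\\[6pt]
B&\text{if } s>q(v).
\end{cases}
\]
Coordinate $s$ is the cost of moving from cell $s-1$ to cell $s$. The middle line is the loss in log margin. The last line forbids overbidding, and the first is an entry cost that keeps out values with many values above them. Every coordinate lies in $[h,B]$ and is non-increasing in $v$. Inequalities and suprema of vectors are taken coordinatewise.

A \emph{batch} is an $N\times n$ matrix whose rows are samples. Sort column $j$ as $x_{j,1}<\dots<x_{j,N}$, and put $x_{j,r}=0$ for $r\le0$. The entry of rank $r$ in column $j$ is an \emph{agent} $(j,r)$, with mass $1/r$ and slope vector
\begin{equation}\label{eq:smooth}
a^{j,r}=\begin{cases}
A(x_{j,r})&\text{if } r>N/2,\\
\sup_{i=0,1,\dots}e^{-\gamma i}A(x_{j,r-i})&\text{if } r\le N/2.
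\end{cases}
\end{equation}
A column has total mass at most $2L$. Since $Be^{-\gamma W}\le h$,
\begin{equation}\label{eq:window}
A(x_{j,r})\le a^{j,r}\le A(x_{j,r-W}).
\end{equation}
Bidders do not know $C$. Let $\hat C(v)$ be the number of entries of the batch above $v$, divided by $N$. Define $\hat a^{j,r}$ as in \eqref{eq:smooth} with $\hat C$ in place of $C$, and round it to rationals with relative error at most $1/N$.

A \emph{load} is a nonnegative vector $\mu=(\mu_j(k))$ indexed by bidders $j$ and cells $k\ge1$. Write $|\mu_j|=\sum_k\mu_j(k)$ and $|\mu|=\sum_j|\mu_j|$. For $k\ge1$ define
\begin{equation}\label{eq:Z}
Z^\mu_j(k)=\sum_{l\ne j}\Big(\tfrac12\mu_l(k)+\sum_{k'>k}\mu_l(k')\Big)+\tfrac12|\mu_j| .
\end{equation}
The coefficient of $\mu_l(k')$ in $Z^\mu_j(k)$ and that of $\mu_j(k)$ in $Z^\mu_l(k')$ always sum to one. With inner products taken over all $j$ and $k\ge1$, this gives the identity on which the proof rests:
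\begin{equation}\label{eq:constant-sum}
\langle\mu,Z^\mu\rangle=\tfrac12|\mu|^2 .
\end{equation}
Put $Z_j^\mu(0)=T$. The \emph{cost} of cell $k$ to an agent of bidder $j$ with slope vector $a$ is
\[
\Gamma_j(a,k;\mu)=\sum_{s\le k}a_s+Z^\mu_j(k)-T .
\]
Thus cell $0$ costs $0$. Costs extend linearly to distributions over cells.

\begin{defn}
An \emph{equilibrium of a batch} gives each agent $(j,r)$ a distribution $\sigma_{j,r}$ over cells, supported on minimizers of $\Gamma_j(\hat a^{j,r},\cdot\,;\mu)$, where $\mu_j(k)=\sum_r\sigma_{j,r}(k)/r$.
\end{defn}

\begin{lemma}\label{lem:batch}
Every batch has an equilibrium, and one can be found in polynomial time. In every equilibrium, $|\mu|\le2T$, agent $(j,r)$ uses no cell above $q(x_{j,r})$, and agents of rank at most $r_0=1/(2\gamma)$ use only cell $0$.
\end{lemma}

\begin{proof}
Existence follows from Kakutani's theorem. The equilibria are the zeros of the nonnegative function
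\[
\sum_{j,r}\frac1r\Big(\Gamma_j(\hat a^{j,r},\sigma_{j,r};\mu)-\min_k\Gamma_j(\hat a^{j,r},k;\mu)\Big).
\]
By \eqref{eq:constant-sum}, this is $\frac12|\mu|^2$ plus a sum of maxima of affine functions of $\sigma$. Minimizing it is a convex quadratic program with rational data, which can be solved exactly in polynomial time \citep{KTK80}.

Every cell in use has cost at most $0$. Summing over agents gives $\frac12|\mu|^2\le T|\mu|$. It also follows that a cell $k$ in use has $\sum_{s\le k}\hat a^{j,r}_s\le T$. The last two assertions follow, because $B\ge2T$ and $a^{j,r}_1\ge e^{-1/2}B$ for $r\le r_0$.
\end{proof}

Fix a deterministic algorithm that maps the sorted columns of a batch to an equilibrium. It is part of the rule, and any such algorithm will do.

\begin{defn}[Insertion rule]
Bidder $j$ splits her samples into $12L$ batches and sets $v^1=v_j$. For $t=1,\dots,12L$ she does the following.
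\begin{enumerate}
\item In column $j$ of batch $t$, find the first entry, in the order of the rows, that is smaller than $v^t$. If there is none, leave the loop. Otherwise call it $v^{t+1}$ and overwrite it by $v^t$.
\item Compute the equilibrium of the modified batch. Draw a cell $k^t$ from the distribution of the agent $v^t$, and a bid $b^t$ uniformly from that cell.
\end{enumerate}
She submits the largest $b^t$, or $0$ if there is none.
\end{defn}

By Lemma~\ref{lem:batch}, $k^t\le q(v^t)\le q(v_j)$, so she never overbids.

We analyze an \emph{ideal rule} that never stops. It has infinitely many batches, and column $j$ of each continues below row $N$ with infinitely many further samples. If the first entry smaller than $v^t$ lies below row $N$, we say step $t$ \emph{fails}. That entry still becomes $v^{t+1}$, and we set $k^t=b^t=0$. The following lemma is proved in Appendix~\ref{app:truncate}.

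\begin{lemma}\label{lem:truncate}
The total regrets of the insertion rule and the ideal rule differ by $O(1/N)$.
\end{lemma}

Let $\bar\mu=\E[\mu]$ be the expected equilibrium load of a fresh batch.

\begin{lemma}\label{lem:poisson}
Under the ideal rule, let $S^t$ be the modified batch at step $t$ of bidder $j$, and $r^t$ the rank of $v^t$ in it. For any nonnegative function $g$ of the sorted columns and a rank,
\begin{equation}\label{eq:intensity}
\E\sum_{t\text{ not failing}}g(S^t,r^t)=\E\sum_{r=1}^N\frac{g(S,r)}r ,
\end{equation}
where $S$ is a fresh batch. The positive bids $b^t$ form a Poisson process whose intensity spreads mass $\bar\mu_j(k)$ uniformly over each cell $k\ge1$.
\end{lemma}

\begin{proof}
Let $u^t=F_j(v^t)$. Given the earlier steps, the position of the displaced entry and all other entries of batch $t$, the quantile $u^{t+1}$ is uniform on $(0,u^t)$. So the numbers $-\ln u^t$ are the arrival times of a rate one Poisson process, and the $u^t$ form a Poisson process of intensity $\dd u/u$. Moreover, given all the $u^t$, the outcomes of the steps (failure or modified batch, cell, bid) are independent, and the law of outcome $t$ depends only on $u^t$. By the marking theorem \citep{Kingman93}, the quantiles together with their outcomes form a Poisson process.

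A value of quantile $u$ lands in row $p$ exactly when the earlier rows exceed it and row $p$ is below it. The latter event has probability $u$, which cancels the factor $1/u$ in the intensity. Hence the left side of \eqref{eq:intensity} equals
\[
\sum_{p=1}^N\E\Big[\mathbf 1\{\text{entry $p$ of column $j$ is below all earlier entries}\}\cdot g(S,\text{rank of entry }p)\Big].
\]
Given the sorted columns, the entry of rank $r$ precedes all $r-1$ smaller entries with probability $1/r$. This proves \eqref{eq:intensity}. Taking $g(S,r)=\sigma_{j,r}(k)$ gives the intensity of the bids.
\end{proof}

\subsubsection{Averaging Equilibria over Batches}

An agent best responds to the load of her own batch. We show that on average she nearly best responds to $\bar\mu$ as well. Define
\[
D_j(a)=\min_k\Gamma_j(a,k;\bar\mu)\in[-T,0],\qquad \rho_j(a,k)=\Gamma_j(a,k;\bar\mu)-D_j(a),
\]
and let $K_j(a)$ be the largest minimizing cell. For $a\le a'$ and $k\le k'$,
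\begin{equation}\label{eq:mon}
\Gamma_j(a,k';\bar\mu)-\Gamma_j(a,k;\bar\mu)\le\Gamma_j(a',k';\bar\mu)-\Gamma_j(a',k;\bar\mu).
\end{equation}
Hence $D_j(a)\le D_j(a')$ and $K_j(a)\ge K_j(a')$. If $a_1>T$, then $D_j(a)=K_j(a)=0$. Since $A_1(x)>C(x)$,
\begin{equation}\label{eq:few}
\sum_j\Prob_{x\sim F_j}[A_1(x)\le T]\le T .
\end{equation}
Call bidder $j$ \emph{heavy} if $A_1(F_j^{-1}(3/4))\le T$. By \eqref{eq:few}, at most $4T$ bidders are heavy.

\begin{lemma}\label{lem:average}
For a fresh batch, $\ \E\sum_{j,r}\frac1r\,\rho_j(a^{j,r},\sigma_{j,r})=O(L^4/\sqrt N)$.
\end{lemma}

We compare the equilibrium with one profile of deviations. For integers $r\le3N/4$, let
\[
\xi_{j,r}=F_j^{-1}(r/N),\qquad \alpha^{j,r}=\sup_{i=0,1,\dots}e^{-\gamma i}A(\xi_{j,r-i}).
\]
Agent $(j,r)$ deviates to the cell $d_{j,r}=K_j(a^{j,r})$ if $r>N/2$, and to $d_{j,r}=K_j(\alpha^{j,r})$ if $r\le N/2$. The deviations of the low ranks, which have large mass, thus do not depend on the batch. The next claim says that little is lost by this. It is the reason for the smoothing in \eqref{eq:smooth}, and is proved in Appendix~\ref{app:low-ranks}.

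\begin{claim}\label{cl:low-ranks}
$\E\sum_{j,r}\frac1r\,\rho_j(a^{j,r},d_{j,r})=O(L^2/\sqrt N)$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $\nu$ be the load of the deviations and $\bar\nu=\E[\nu]$. Ranks up to $N/2$ contribute to $\nu$ only for heavy bidders. By \eqref{eq:few}, higher ranks contribute at most $2T$ in expectation. So $|\bar\nu|=O(L^2)$. The sum in the lemma exceeds the sum in Claim~\ref{cl:low-ranks} by
\begin{equation}\label{eq:three}
\sum_{j,r}\frac1r\Big(\Gamma_j(a^{j,r},\sigma_{j,r};\mu)-\Gamma_j(a^{j,r},d_{j,r};\mu)\Big)
+\langle\mu,Z^{\bar\mu}-Z^\mu\rangle+\langle\nu,Z^\mu-Z^{\bar\mu}\rangle .
\end{equation}
We bound the expectations of the three terms in turn.

\emph{The first term.} For each multiple of $1/N$ in $[0,n]$, apply Bernstein's inequality at one point where $C$ takes that value. By monotonicity, outside a negligible event, $|\hat C(v)-C(v)|=O(\sqrt{L/N})\,(1+C(v))$ for all $v$. Then every agent has $(1-\eta)a\le\hat a\le(1+\eta)a$, for some $\eta=O(\sqrt{L/N})$.

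A cell $k$ in use has $\sum_{s\le k}\hat a_s\le T$, so
\[
\Gamma_j(a,k;\mu)\le\min_{k'}\Gamma_j(\hat a,k';\mu)+2\eta T\cdot\mathbf 1\{k\ge1\}.
\]
For any cell $d$, this minimum is at most $\Gamma_j(a,d;\mu)+\eta T\cdot\mathbf 1\{d\ge1\}$. Indeed, take $k'=d$ if $\sum_{s\le d}a_s\le T$, and $k'=0$ otherwise. The first term is therefore at most $2\eta T|\mu|+\eta T|\nu|$, whose expectation is $O(L^4/\sqrt N)$.

\emph{The second term.} The map $\mu\mapsto Z^\mu$ is linear on cells $k\ge1$. By \eqref{eq:constant-sum}, the expectation is $\frac12(\E|\mu|)^2-\frac12\E[|\mu|^2]\le0$.

\emph{The third term.} Its expectation equals $\E\langle\nu-\bar\nu,Z^\mu\rangle$. Put $\Delta_j(k)=\sum_{k'\ge k}(\nu_j(k')-\bar\nu_j(k'))$. By \eqref{eq:Z}, $\langle\nu-\bar\nu,Z^\mu\rangle=\langle\mu,Y\rangle$, where
\[
Y_l(k)=\sum_{j\ne l}\Big(\Delta_j(1)-\tfrac12\Delta_j(k)-\tfrac12\Delta_j(k+1)\Big)+\tfrac12\Delta_l(1).
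\]
As $|\mu|\le2T$, it suffices to bound $\max_{l,k}|Y_l(k)|$, which does not involve the equilibrium of the batch.

Fix $k\ge1$, and let $X_j$ count the entries $x$ of column $j$ with $K_j(A(x))\ge k$. These are the top $X_j$ entries. So $\Delta_j(k)$ is a constant plus
\[
\sum_{i=1}^{\min\{X_j,N/2\}}\frac1{N-i+1},
\]
which changes by at most $2/N$ when $X_j$ changes by one. The $X_j$ are sums of independent indicators, and $\sum_j\E X_j\le NT$ by \eqref{eq:few}. Revealing the indicators one at a time makes $\sum_{j\in J}\Delta_j(k)$, for any fixed set $J$, the endpoint of a martingale with mean zero, increments at most $2/N$ and total conditional variance at most $4T/N$. Apply Freedman's inequality to all $k$ and all sets $J$ of the form $\{l\}$ or $\{j:j\ne l\}$. Outside a negligible event, all these sums are $O(L/\sqrt N)$ in absolute value. The third term thus has expectation $O(L^2/\sqrt N)$.
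\end{proof}

\subsubsection{From Costs to Utilities, and the Proof of Theorem~\ref{thm:upper}}

We continue with the ideal rule. Let $k_j^*=\max_tk^t$ be the cell of bidder $j$'s bid, and let $\rho_j^*=\rho_j(A(v_j),k_j^*)$.

\begin{lemma}\label{lem:bidder}
$\sum_j\E[\rho_j^*]=O(L^4/\sqrt N)$. In particular, this sum is at most $1$.
\end{lemma}

\begin{proof}
Fix $j$ and write $v=v_j$. Let $a^t$ be the slope vector \eqref{eq:smooth} of the agent $v^t$ in $S^t$, or $A(0)=(B,\dots,B)$ if step $t$ fails. Then $a^t\ge A(v)$. Let $\rho^t=\rho_j(a^t,k^t)$, which is $0$ at failing steps. We have
\[
\Gamma_j(A(v),k^1;\bar\mu)\le\Gamma_j(a^1,k^1;\bar\mu)=D_j(a^1)+\rho^1 .
\]
If $k_j^*=k^t>k^1$, then by \eqref{eq:mon} moving from $k^1$ to $k^t$ raises the cost under $A(v)$ by no more than under $a^t$, hence by at most $\rho^t$. Therefore
\[
\rho_j^*\le\sum_t\rho^t+D_j(a^1)-D_j(A(v)).
\]
By \eqref{eq:intensity}, the expectation of $\sum_t\rho^t$, summed over bidders, is the quantity bounded in Lemma~\ref{lem:average}.

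For the remaining difference, let $u=F_j(v)$ and $\zeta=2W/N$. By the DKW inequality, outside a negligible event, the empirical distribution function of column $j$ of the first batch, before insertion, is within $W/(4N)$ of $F_j$. If $u>3/4$, then $v$ is inserted at a rank above $N/2$, and $a^1=A(v)$. If $u>\zeta$, then at least $W+1$ entries have quantiles in $(u-\zeta,u)$. So the step does not fail, at least $W$ of these entries remain, and \eqref{eq:window} gives $a^1\le A(F_j^{-1}(u-\zeta))$. This last inequality is trivial for $u\le\zeta$.

Let $\phi(u)=D_j(A(F_j^{-1}(u)))\in[-T,0]$. Ignoring the negligible event, the expected difference is at most
\[
\int_0^{3/4}\big(\phi(u-\zeta)-\phi(u)\big)\,\dd u\le\zeta T ,
\]
and the integrand vanishes unless $j$ is heavy. The total over bidders is $4\zeta T^2=O(L^4/\sqrt N)$.
\end{proof}

The entry cost is not part of the auction, so we must check that the values it keeps out have almost nothing to gain. Let
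\[
\Lambda_j(v)=\min_{1\le k\le q(v)}\Big(\sum_{s=2}^kA_s(v)+Z_j^{\bar\mu}(k)\Big),
\]
with $\Lambda_j(v)=\infty$ if $q(v)=0$. This function is non-increasing, and
\begin{equation}\label{eq:DLambda}
D_j(A(v))\le1+C(v)+\Lambda_j(v)-T .
\end{equation}

\begin{lemma}\label{lem:entry}
If $C(v)\ge T/2$, then $\Lambda_j(v)\ge4L$ for every $j$.
\end{lemma}

\begin{proof}
Suppose $\Lambda_j(v)<4L$, and choose $\theta\ge v$ with $C(\theta)=T/2=16L$. For any $l$ and $k$, we have $|Z_l^{\bar\mu}(k)-Z_j^{\bar\mu}(k)|\le(|\bar\mu_j|+|\bar\mu_l|)/2\le2L$. So every bidder $l$ and value $x>\theta$ have $\Lambda_l(x)<6L$, and $D_l(A(x))<-1$ by \eqref{eq:DLambda}.

Let $E_l$ be the event that $v_l>\theta$ and $\rho_l^*<1$. On $E_l$ we have $k_l^*\ge1$ and, by \eqref{eq:DLambda} again, $Z_l^{\bar\mu}(k_l^*)<6L+1$. By Lemma~\ref{lem:bidder} and Markov's inequality, $\sum_l\Prob[E_l]\ge16L-1$.

Let $k_0\ge1$ be the lowest cell with $Z_l^{\bar\mu}(k_0)<6L+1$ for some $l$. The mass of $\bar\mu$ in cells $k\ge k_0$ is the expected number of bids $b^t$ drawn in those cells, so it is at least $16L-1$. All of this mass has coefficient at least $\frac12$ in every $Z_l^{\bar\mu}(k_0)$. Thus $Z_l^{\bar\mu}(k_0)\ge8L-\frac12$ for all $l$, a contradiction.
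\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:truncate} it suffices to consider the ideal rule. Fix bidder $j$ and her value $v$, and write $q=q(v)$. By Lemma~\ref{lem:poisson}, all her opponents bid below $b>0$ with probability $e^{-y(b)}$, where $y(b)$ is their total intensity above $b$. The average of $y$ over cell $k\ge1$ is $z(k)=Z_j^{\bar\mu}(k)-|\bar\mu_j|/2$. Put $\omega(0)=0$ and, for $1\le k\le q$,
\begin{equation}\label{eq:omega}
\omega(k)=(q-k+1)h\,e^{-z(k)}=qh\,\exp\Big(\tfrac12|\bar\mu_j|-\sum_{s=2}^kA_s(v)-Z_j^{\bar\mu}(k)\Big).
\end{equation}
Let $\omega^*=\max_{0\le k\le q}\omega(k)$. Then $\omega^*\le\min\{1,e^{L-\Lambda_j(v)}\}$.

Consider any deviation $b$, and let $k=\lceil b/h\rceil+1$. Her margin is less than $(q-k+3)h$, which is at most $2h$ if $k>q$. If $k\le q$, she wins only when no opponent bids in cell $k$ or higher, which has probability at most $e^{-z(k)}$. So no deviation earns more than $\omega^*+2h$.

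Now condition on her cells $k^1,k^2,\dots$. If $k^*_j\ge1$, her margin is at least $(q-k_j^*)h$, and her bid is at least a uniform point of cell $k_j^*$. By Jensen's inequality she wins with probability at least $e^{-z(k_j^*)}$. So she earns at least $\omega(k_j^*)-h$. This also holds if $k_j^*=0$, where we count her utility as $0$.

We claim that $\omega^*-\omega(k_j^*)\le\rho_j^*+h$. There are three cases.
\begin{itemize}
\item If $k_j^*\ge1$, then \eqref{eq:omega} gives $\omega(k_j^*)\ge\omega^*e^{-\rho_j^*}\ge\omega^*-\rho_j^*$.
\item If $k_j^*=0$ and $\rho_j^*\ge1$, then $\omega^*\le1\le\rho_j^*$.
\item If $k_j^*=0$ and $\rho_j^*<1$, then $D_j(A(v))>-1$. We get $\Lambda_j(v)\ge4L$ from \eqref{eq:DLambda} when $C(v)<T/2$, and from Lemma~\ref{lem:entry} otherwise. So $\omega^*\le e^{-3L}\le h$.
\end{itemize}
The total regret is therefore at most $\sum_j\E[\rho_j^*]+4nh=O(L^4/\sqrt N)$.
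\end{proof}

\subsubsection{Equilibrium for Every Type}

With more samples, a bidder can simulate the randomness of her samples by her own coins. She can also estimate $\bar\mu$ and correct the rare bids that have large regret. This gives the following corollary, proved in Appendix~\ref{app:interim}.

\begin{corollary}\label{cor:interim}
For any $\eps,\delta\in(0,\frac12)$, there is a polynomial time procedure by which each bidder turns $\tilde O(\eps^{-6}\log(1/\delta))$ private samples into a mixed strategy, with the following guarantee. For every product prior on $[0,1]^n$, with probability at least $1-\delta$ over the samples, the resulting strategies form an $\eps$-BNE of the first price auction.
\end{corollary}

\subsection{Lower Bound of Sample Complexity}

\begin{thm}\label{thm:lower}
Consider the first price auction with two bidders and random-allocation tie-breaking. For every sufficiently small $\eps$, there is a family of product priors such that any bidding rule with total regret at most $\eps$ on the whole family uses $\Omega(\eps^{-2}/\log^{23}(1/\eps))$ private samples.
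\end{thm}

The proof is in Appendix~\ref{app:lower}. Bidder 1 has value $0$ with an unknown probability $p\le\eps\ln^{16}(1/\eps)$, and value $1$ otherwise. Bidder 2 has a fixed continuous distribution, chosen so that her equilibrium margins are of order $1/\log(1/p)$. Small regret forces her strategy to be almost the same on almost all her samples. Her strategy must therefore follow $p$ with very little noise, although only a $p$ fraction of the samples show the rare value.

Shared samples make this family much easier. From $\ln^{16}(1/\eps)/\eps$ shared samples, the bidders obtain a common estimate $\hat p$ with $\E|\hat p-p|\le\eps$. They can then play non-overbidding strategies with total regret $\eps$ under $\hat p$. Under $p$, the total regret of these strategies is larger by $O(|\hat p-p|)$.

\section{A Mechanism with Two Items}

Consider two buyers and two items, $A$ and $B$. Each buyer requests one item, and there are no payments. If the requests differ, both are granted. Otherwise a fair coin decides which is granted. Rules and total regret are defined as before, with requests in place of bids.

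Buyer 2 values either item at $1$. For a parameter $\alpha\in[0,0.6]$, buyer 1's values for $(A,B)$ are $(1,0)$ with probability $\alpha$, $(0,1)$ with probability $0.6-\alpha$, and $(1,1)$ with probability $0.4$.

\begin{thm}\label{thm:two-items}
In this mechanism, no rule with finitely many private samples has total regret at most $0.01$ for all $\alpha\in[0,0.6]$.
\end{thm}

\begin{proof}
Suppose there is such a rule. Let $x(\alpha)$ be the probability that buyer 1 requests $A$, and $y(\alpha)$ the probability that buyer 2 requests $B$. Both are polynomials in $\alpha$. Buyer 2 gains $x-\frac12$ by requesting $B$ rather than $A$. Type $(1,1)$ gains $y-\frac12$ by requesting $A$ rather than $B$. The other two types lose at least $\frac12$ by requesting the wrong item.

Hence $x(0)\le0.42$, which forces $y(0)\le\frac18$. Symmetrically, $y(0.6)\ge\frac78$. By continuity there are $\alpha_1<\alpha_2$ with $y(\alpha_1)=0.4$ and $y(\alpha_2)=0.6$. At both points buyer 2 makes each request with probability at least $0.4$, so $|x-\frac12|\le0.025$.

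At $\alpha_1$, every type other than $(1,0)$ loses at least $0.1$ by requesting $A$. So $x(\alpha_1)\le\alpha_1+0.1$, and $\alpha_1\ge0.375$. At $\alpha_2$, every type other than $(0,1)$ loses at least $0.1$ by requesting $B$. So $x(\alpha_2)\ge\alpha_2+0.3$, and $\alpha_2\le0.225$. This contradicts $\alpha_1<\alpha_2$.
\end{proof}

\section{Conclusion}

In a first price auction with independent bounded values, approximate equilibrium play requires neither a common prior nor common data. A common rule and $\tilde O(1/\eps^2)$ private samples give total regret $\eps$, and this number is optimal up to polylogarithmic factors.

We do not know whether the exponent $6$ in Corollary~\ref{cor:interim} can be lowered to $2$. Our proof uses that utility is the product of a margin and a winning probability, so it does not cover the all pay auction. It would be interesting to know which mechanisms can be played from private samples, and in particular whether the all pay auction and simultaneous first price auctions can.

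\begin{thebibliography}{99}\small
\bibitem[Aalen(1978)]{Aalen78} O.~Aalen. Nonparametric inference for a family of counting processes. \emph{Annals of Statistics}, 6(4), 1978.
\bibitem[Bichler et~al.(2023)]{BLOPW23} M.~Bichler, S.~B. Lunowa, M.~Oberlechner, F.~R. Pieroth, and B.~Wohlmuth. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398, 2023.
\bibitem[B\"urgermeister et~al.(2026)]{BDBAPS26} J.~B\"urgermeister, J.~Durmann, M.~Bichler, M.~\c{S}. Ahunbay, B.~Pradelski, and M.~Scarsini. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.
\bibitem[Cai and Daskalakis(2011)]{CD11} Y.~Cai and C.~Daskalakis. On minmax theorems for multiplayer games. In \emph{SODA}, 2011.
\bibitem[Cai et~al.(2016)]{CCDP16} Y.~Cai, O.~Candogan, C.~Daskalakis, and C.~Papadimitriou. Zero-sum polymatrix games: A generalization of minmax. \emph{Mathematics of Operations Research}, 41(2), 2016.
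\bibitem[Carlsson and van Damme(1993)]{CvD93} H.~Carlsson and E.~van Damme. Global games and equilibrium selection. \emph{Econometrica}, 61(5), 1993.
\bibitem[Chen and Peng(2023)]{CP23} X.~Chen and B.~Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. In \emph{STOC}, 2023.
\bibitem[Devanur et~al.(2016)]{DHP16} N.~R. Devanur, Z.~Huang, and C.-A. Psomas. The sample complexity of auctions with side information. In \emph{STOC}, 2016.
\bibitem[Filos-Ratsikas et~al.(2021)]{FGHLP21} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender, P.~Lazos, and D.~Po\c{c}as. On the complexity of equilibrium computation in first-price auctions. In \emph{EC}, 2021.
\bibitem[Freedman(1975)]{Freedman75} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.
\bibitem[Fu and Lin(2020)]{FL20} H.~Fu and T.~Lin. Learning utilities and equilibria in non-truthful auctions. In \emph{NeurIPS}, 2020. arXiv:2007.01722.
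\bibitem[Fu and Lin(2025)]{FL25} H.~Fu and T.~Lin. Learning to coordinate bidders in non-truthful auctions. arXiv:2507.02801, 2025.
\bibitem[Harsanyi(1967)]{Harsanyi67} J.~C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Science}, 14(3), 1967.
\bibitem[Hartline et~al.(2011)]{HKM11} J.~D. Hartline, R.~Kleinberg, and A.~Malekian. Bayesian incentive compatibility via matchings. In \emph{SODA}, 2011.
\bibitem[Hoeffding(1963)]{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.
\bibitem[Impagliazzo et~al.(2022)]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem[Kingman(1993)]{Kingman93} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.
\bibitem[Kozlov et~al.(1980)]{KTK80} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 1980.
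\bibitem[Liang(2019)]{Liang19} A.~Liang. Games of incomplete information played by statisticians. arXiv:1910.07018, 2019.
\bibitem[Massart(1990)]{Massart90} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.
\bibitem[Resnick(1987)]{Resnick87} S.~I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem[Salant and Cherry(2020)]{SC20} Y.~Salant and J.~Cherry. Statistical inference in games. \emph{Econometrica}, 88(4), 2020.
\bibitem[Wilson(1987)]{Wilson87} R.~Wilson. Game-theoretic analyses of trading processes. In \emph{Advances in Economic Theory: Fifth World Congress}. Cambridge University Press, 1987.
\end{thebibliography}

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}

\subsection{Upper Bound}

\subsubsection{Proof of Lemma~\ref{lem:truncate}}
\label{app:truncate}

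Run both rules on the same samples and coins, and let $u_0=10L/N$. By the proof of Lemma~\ref{lem:poisson}, the number of steps with $u^t\ge u_0$ is Poisson with mean $\ln(1/u_0)\le L$. A bidder submits the same bid under both rules unless one of three things happens.
\begin{enumerate}
\item A step with $u^t\ge u_0$ fails. The expected number of such steps is at most $L(1-u_0)^N\le Le^{-10L}$.
\item More than $12L$ steps have $u^t\ge u_0$. This has probability at most $(e/12)^{12L}$.
\item A step with $u^t<u_0$ has $k^t\ge1$. By Lemma~\ref{lem:batch}, its rank then exceeds $r_0=L\sqrt N/2$. By \eqref{eq:intensity}, the expected number of such steps is at most $2L\cdot\Prob[\mathrm{Bin}(N,u_0)>r_0]\le2L\cdot2^{-r_0}$.
\end{enumerate}
So the two bid profiles differ with probability at most $ne^{-7L}$. Neither rule overbids, and overbidding is never a useful deviation, so all relevant utilities lie in $[0,1]$. The total regrets differ by at most $2n^2e^{-7L}=O(1/N)$. \qed

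\subsubsection{Proof of Claim~\ref{cl:low-ranks}}
\label{app:low-ranks}

Ranks above $N/2$ contribute nothing. Fix a bidder and drop the index $j$. From the definition of $\alpha^r$,
\begin{equation}\label{eq:lipschitz}
\alpha^r\le\alpha^{r-1}\le e^\gamma\alpha^r .
\end{equation}
So the cells $k_r=K(\alpha^r)$ are non-decreasing in $r$. They equal $0$ for $r\le r_0$, and for all $r\le3N/4$ if the bidder is not heavy.

For $1\le s\le k_{3N/4}$, let $r(s)>r_0$ be the least $r$ with $k_r\ge s$, and let $w_s=\alpha_s^{r(s)}$. Under $\alpha^r$, cell $k_r$ costs no more than cell $k_{r-1}$. Hence
\[
\sum_{k_{r-1}<s\le k_r}w_s\le Z^{\bar\mu}(k_{r-1})-Z^{\bar\mu}(k_r).
\]
These inequalities telescope to $\sum_sw_s\le Z^{\bar\mu}(0)=T$.

Let $\tau_r=\lceil c(\sqrt{rL}+L)\rceil$ for a large absolute constant $c$. By the Chernoff bound, outside a negligible event, $\xi_{r-\tau_r}\le x_r\le\xi_{r+\tau_r}$ for all bidders and all $1\le r\le N/2$. Fix such an $r$ and write $\tau=\tau_r$. For $C_0$ large, $r+\tau\le3N/4$ and $2\gamma\tau\le1$. Since $\tau_r$ is non-decreasing, $\xi_{r'-\tau}\le x_{r'}\le\xi_{r'+\tau}$ for every integer $r'\le r$. Therefore
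\[
\alpha^{r+\tau}\le a^r\le\alpha^{r-\tau},
\]
and $\alpha^r$ lies in the same range. Both $K(a^r)$ and $k_r$ thus lie between $k_{r-\tau}$ and $k_{r+\tau}$. As $k_r$ is optimal for $\alpha^r$, \eqref{eq:lipschitz} gives
\[
\rho(a^r,k_r)\le\sum_{k_{r-\tau}<s\le k_{r+\tau}}|a_s^r-\alpha_s^r|
\le(e^{2\gamma\tau}-1)\sum_{k_{r-\tau}<s\le k_{r+\tau}}\alpha_s^{r+\tau}.
\]
Each $s$ in this sum has $r-\tau<r(s)\le r+\tau$, so $\alpha_s^{r+\tau}\le w_s$. Summing over $r$,
\[
\sum_{r\le N/2}\frac{\rho(a^r,k_r)}r\le\sum_sw_s\sum_{r\,:\,|r-r(s)|\le\tau_r}\frac{4\gamma\tau_r}r .
\]
Because $r(s)>L\sqrt N/2$, every $r$ in the inner sum is within a factor $2$ of $r(s)$. The inner sum thus has $O(\sqrt{r(s)L})$ terms, each of size $O(\gamma\sqrt{L/r(s)})$, and is $O(\gamma L)$. A heavy bidder therefore contributes $O(\gamma LT)$. For any other bidder the sum over $s$ is empty. The total is $O(\gamma LT^2)=O(L^2/\sqrt N)$. \qed

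\subsubsection{Proof of Corollary~\ref{cor:interim}}
\label{app:interim}

We construct a $13\eps$-BNE. Take the insertion rule with total regret $\eps^2$. Let $g_j(b)$ be the probability that, under this rule, all opponents of $j$ bid strictly below $b$. Call $(v-b)g_j(b)$ the \emph{nominal utility}, and define nominal regret from it. Positive bids tie with probability zero, and the proof of Theorem~\ref{thm:upper} counts the utility of the bid $0$ as $0$. So the expected nominal regrets also sum to at most $\eps^2$. Call a pair of value and bid \emph{bad} if its nominal regret exceeds $\eps$. The probability that some bidder has a bad pair is at most $\eps$.

Let $M=\Theta(T^2\eps^{-2}(L+\log(1/\delta)))$. Each bidder splits her samples into $M$ inputs for the insertion rule and $M$ further batches. She averages the equilibrium loads of the further batches to estimate $\bar\mu$, and uses the formula $e^{-y(b)}$ to get an estimate $\hat g_j(b)$ for $b>0$, with $\hat g_j(0)=0$. Loads have mass at most $2T$, and $y$ is linear on each cell. By Hoeffding's inequality at the cell boundaries and the coupling in Appendix~\ref{app:truncate}, with probability at least $1-\delta/2$ we have $\sup_b|\hat g_j(b)-g_j(b)|\le\eps$ for all $j$.

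Her strategy is as follows. She picks one of the $M$ inputs uniformly and runs the insertion rule on it, which yields a \emph{tentative} bid. She keeps this bid if its regret, estimated with $\hat g_j$, is at most $3\eps$. Otherwise she replaces it by a bid in $[0,v]$ with estimated regret at most $3\eps$. Thus only bad pairs are changed, and at every value every submitted bid has nominal regret at most $5\eps$.

Given all samples, the inputs in use follow the product of $n$ empirical distributions, each on $M$ points. For a fixed $[0,1]$-valued function, its mean under this product is an average, over permutations of each coordinate, of means of $M$ independent terms. By Jensen's inequality for the moment generating function, it is within $\eps$ of the true mean except with probability $2e^{-2M\eps^2}$ \citep{Hoeffding63}; see also \citet{DHP16} and \citet{FL20}. Apply this to the probability that some tentative pair is bad. Apply it also, for each $j$, to the probabilities that the highest opposing tentative bid is below, or at most, each of its $O(1/\eps)$ quantiles at multiples of $\eps$.

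With probability at least $1-\delta/2$, all these estimates hold. Then, conditional on the samples, some bid is changed with probability at most $2\eps$, and the distribution function of the highest opposing tentative bid is within $2\eps$ of the nominal one. The distribution function of the highest opposing submitted bid is therefore within $4\eps$ of the nominal one. Every submitted bid has regret at most $5\eps+8\eps$. Each bidder uses $M\cdot\tilde O(\eps^{-4})$ samples. \qed

\subsection{Lower Bound: Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Notation in this subsection is independent of that in the upper bound. Let
\[
\ell=\ln(1/\eps),\qquad d=\ell^{-3},\qquad p^*=\eps\ell^{16}.
\]
For $p\in[0,p^*]$, bidder 1 has value $0$ with probability $p$ and value $1$ otherwise. Bidder 2 has
\[
F_2(v)=\frac1{2(1-v)}\quad\text{for }v\in[d,\tfrac12],
\]
and $F_2$ is linear on $[0,d]$ with $F_2(0)=0$. Her density lies between $1/2$ and $1/d$ on $[0,\frac12]$.

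Fix a rule with $m$ samples and total regret at most $\eps$ for every $p$. Let $u_p=\sup_bu_1(1,b)$ be the best response utility of bidder 1 at value $1$ under parameter $p$.

\begin{lemma}\label{lem:estimator}
Let $t=\sqrt{\eps/d}$. There is a randomized function $\hat u$ of $2m$ samples, not depending on $p$, such that $\E|\hat u-u_p|\le14t$ for every $p\in[0,p^*]$.
\end{lemma}

\begin{proof}
Let $S$ denote bidder 2's samples and coins, and $\beta_S(v)$ her bid. Let $w(b,b')\in\{0,\frac12,1\}$ be the probability that a bid $b$ of bidder 1 beats a bid $b'$. Put $g_S(b)=\E_{v\sim F_2}[w(b,\beta_S(v))]$ and $g=\E_S[g_S]$.

Let $S'$ be an independent copy of $S$. For $z\in(0,1-t)$, let $v=F_2^{-1}(z+t)$ and $v'=F_2^{-1}(z)$, so that $v-v'\ge td$. Let $x$ and $x'$ be the winning probabilities of the bids $\beta_S(v)$ and $\beta_{S'}(v')$. Each of the two values could use the other's bid, and regrets are nonnegative. So their regrets sum to at least
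\[
td\,(x'-x)_+=td\,\E_{b_1}\Big[\big(w(b_1,\beta_S(v))-w(b_1,\beta_{S'}(v'))\big)_+\Big].
\]
The equality holds because $w$ is monotone in its second argument. Integrating over $z$ and averaging over $S$ and $S'$,
\[
2\eps\ge td\,\E\big[(g_S(b_1)-g_{S'}(b_1)-t)_+\big].
\]
Hence $\E[(g_S(b_1)-g_{S'}(b_1))_+]\le3t$. By symmetry and Jensen's inequality, $\E|g_S(b_1)-g(b_1)|\le6t$.

Now let $b$ be the bid that bidder 1's rule makes at value $1$, and define $\hat u=(1-b)_+\,g_S(b)$. This depends only on the two bidders' samples and coins. Since value $1$ has probability at least $\frac12$, we have $\E|g_S(b)-g(b)|\le12t$. Also $0\le u_p-(1-b)_+\,g(b)\le\reg_1(1,b)$, and this regret has mean at most $2\eps\le2t$.
\end{proof}

\begin{lemma}\label{lem:moves}
$u_{p^*}-u_0=\Omega(\ell^{-2})$.
\end{lemma}

\begin{proof}
Define $\lambda_0,\lambda_1=\Theta(1/\ell)$ by $2^{-1/\lambda_0}=\eps\ell^{11}$ and $2^{-1/\lambda_1}=\eps\ell^{12}$. Then $\lambda_1-\lambda_0\ge\lambda_0\lambda_1=\Omega(\ell^{-2})$. We show that $u_{p^*}>(1+\lambda_1)/2$ and $u_0<(1+\lambda_0)/2$.

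Let $G(b)=\Prob[b_1\le b]$. Bidder 2's best response utility is $U(v)=\max_{b\in[0,v]}(v-b)G(b)$, as she can bid just above any $b$. The maximum is attained, say at $b(v)$. The function $U$ is convex, non-decreasing and Lipschitz, with $U(0)=0$. Almost everywhere $U'(v)=G(b(v))$, so wherever $U>0$,
\begin{equation}\label{eq:envelope}
(\ln U)'(v)=\frac1{v-b(v)}\quad\text{almost everywhere.}
\end{equation}
For $\lambda=\Theta(1/\ell)$ we have $d/\lambda^2=o(1)$, and therefore
\begin{equation}\label{eq:integral}
\int_{O(d)}^{1/2}\frac{\dd v}{\lambda(1-v)\pm O(d)}=\frac{\ln2}\lambda\pm o(1).
\end{equation}

\emph{The case $p=p^*$.} Write $\lambda=\lambda_1$, and suppose $u_p\le(1+\lambda)/2$. With probability at least $p/2$ we have $v_1=0$ and $v_2\le d$. The winner then loses at least $b_1-d$. The regret of a bid is at least its expected loss, so $\frac p2\,d\,\Prob[b_1>2d\mid v_1=0]\le\eps$. It follows that $G(2d)\ge p/2$, and
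\[
U(3d)\ge dp/2\ge\eps/d^3 .
\]

Fix $v\in[3d,\frac12]$, and let $b_0=1-(1+\lambda)(1-v+2d)$. Bidder 1's utility is at most $u_p$, so $\Prob[b_2\le b_0]\le u_p/(1-b_0)\le F_2(v-2d)$. Hence the event $\{v_2\le v-d,\ b_2>b_0\}$ has probability at least $d/2$. It contains a pair $(v',b')$ with regret $r\le2\eps/d$. Let $x'$ be the winning probability of $b'$. Write $b=b(v)$ and $x=G(b)\ge U(v)\ge\eps/d^3$.

Suppose $b<b'$, so that $x\le x'$. We have
\[
(v-b)x\ge(v-b')x',\qquad(v'-b')x'\ge(v'-b)x-r .
\]
Adding these gives $x'-x\le r/d$. The second inequality then gives $(b'-b)x\le r+r/d\le4\eps/d^2$, so $b'-b\le4d$. In all cases, then, $b\ge b_0-4d$, and $v-b(v)\le\lambda(1-v)+O(d)$. By \eqref{eq:envelope} and \eqref{eq:integral},
\[
U(\tfrac12)\ge\tfrac12\cdot2^{1/\lambda}\,U(3d)\ge\ell/4 .
\]
This is impossible, as $U(\frac12)\le\frac12$.

\emph{The case $p=0$.} Write $\lambda=\lambda_0$, and suppose $u_0\ge(1+\lambda)/2$. A bid of bidder 1 above $\frac12-\frac\lambda2+d$ has regret at least $d$. So $G(\frac12-\frac\lambda2+d)\ge1-\eps/d$, and $U(\frac12)\ge\lambda/3$. By continuity there is $v_0<\frac12$ with $U(v_0)=\eps/d^3$.

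Fix $v\in[v_0,\frac12]$, and write $b=b(v)$ and $x=G(b)\ge\eps/d^3$. Let $I$ be the event $b_1\in(b-d,b]$, and $\pi$ its probability. If $b<d$, then $\pi=x$. Otherwise $(v-b)x\ge(v-b+d)(x-\pi)$. Either way $\pi\ge dx\ge\eps/d^2$.

Consider a pair $(v',b')$ of bidder 2 with $v'\ge v+d$ and winning probability $x'$. Since $(v-b)x\ge(v-b')x'$, its regret is at least $d(x-x')_+$. The probability that bidder 1 bids at most $b$ and beats $b'$ is exactly $(x-x')_+$. Therefore
\[
\Prob[I,\ \text{bidder 1 wins},\ v_2\ge v+d]\le\eps/d .
\]
The event $I$ contributes at least $\pi u_0-\eps$ to bidder 1's expected utility. Hence
\[
\pi u_0-\eps\le(1-b+d)\big(\pi F_2(v+d)+\eps/d\big).
\]
Dividing by $\pi$ gives $\frac{1+\lambda}2\le\frac{1-b}{2(1-v)}+O(d)$, that is, $v-b(v)\ge\lambda(1-v)-O(d)$. By \eqref{eq:envelope} and \eqref{eq:integral},
\[
U(\tfrac12)\le2\cdot2^{1/\lambda}\,U(v_0)=2/\ell^2 .
\]
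This contradicts $U(\frac12)\ge\lambda/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J=\lceil6\sqrt{mp^*}\rceil+1$ and $p_i=(i/J)^2p^*$ for $i=0,\dots,J$. The Hellinger affinity of one sample under $p_i$ and $p_{i+1}$ is at least $1-(\sqrt{p_{i+1}}-\sqrt{p_i})^2=1-p^*/J^2$. So the laws of $2m$ samples are within total variation distance $2\sqrt{mp^*}/J\le\frac13$.

By Lemma~\ref{lem:estimator}, under each $p$ we have $|\hat u-u_p|\le56t$ with probability at least $\frac34$. Under $p_i$, the estimate $\hat u$ is therefore within $56t$ of both $u_{p_i}$ and $u_{p_{i+1}}$ with probability at least $1-\frac14-\frac14-\frac13>0$. Thus $|u_{p_{i+1}}-u_{p_i}|\le112t$. Summing over $i$ and using Lemma~\ref{lem:moves}, we get $tJ=\Omega(\ell^{-2})$. Since $t^2=\eps\ell^3$, this gives $mp^*=\Omega(\eps^{-1}\ell^{-7})$, and so $m=\Omega(\eps^{-2}\ell^{-23})$.
\end{proof}

\end{document}
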